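\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathrm{E}}

\title{\bf Nearly tight bounds on the radius at which mode and median strings separate under the Levenshtein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this study, we ask how widely a unimodal and symmetric distribution on a set of strings can spread before its center ceases to be a median string under the Levenshtein distance. Koyano, Hayashida, and Akutsu showed that the two can differ, using an example centered at the empty string. We work over a fixed alphabet of at least two letters. We first prove that every center of length $L$, however repetitive, is the unique median string if the distribution is supported within distance $c\sqrt L$ of it. Next, we show that this radius can be improved by at most a factor $O(\sqrt{\log L})$. For the uniform distribution on a ball of radius $r$ around a constant string, with $C\sqrt{L\log L}\le r\le L/4$, every median string lies at distance of order $r$ from the center. If candidate centers are compared by majority instead of by mean distance, the worst-case critical radius is exactly of order $\sqrt L$. Finally, for large $L$, we prove that the location of the Laplace-like distribution is its unique median string when the dispersion is at most $c\sqrt L/\log L$, and that it need not be a median string when the dispersion is at least $C(L^2\log L)^{1/3}$.
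\end{abstract}

\section{Introduction}

Collections of texts and biological sequences are often summarized by one representative string. A standard choice is the median string~\cite{Kohonen}, which minimizes the sum of the Levenshtein distances to the data. Its computation has been studied extensively and is NP-hard~\cite{Higuera}. There is also a statistical question that no algorithm removes. If the data are scattered symmetrically around an unknown string, is that string the one that the median estimates? In a Euclidean space the answer follows by reflecting through the center. A set of strings has no such reflection.

Koyano, Hayashida, and Akutsu~\cite{KHA} met this question while building a clustering method from their Laplace-like distribution on strings. They regard the agreement of the mode and the median for unimodal and symmetric distributions as a property that a median string should have. Their Example~1 shows that the conventional median lacks it under the Levenshtein distance. They trace the failure to the growth of a ball with the length of its center, and they propose a modified definition. The conventional median remains the initial value of their estimation procedure for this distance~\cite[Subsections A2 and A3]{KHA}. Their example has a center of length zero and a support of radius two. It does not tell us what happens when the center is long and only a small fraction of it is edited.

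The closest positive result that we know is due to Chakraborty, Das, and Krauthgamer~\cite{CDK}. They take a uniformly random binary string of length $L$ and three copies of it produced by an insertion--deletion channel of small rate $p$. With high probability, a median of the copies is within distance $O(p^2L\log(1/p))$ of the source. That result is approximate and relies on the randomness of the source. Here we seek exact agreement at the population level, for every center. The difficulty comes from repeats, which allow a string to have many different optimal alignments with the center.

In this study, we show that the critical radius is $L^{1/2+o(1)}$. Section~\ref{sec:def} gives the definitions. In Section~\ref{sec:small}, we show that no counterexample exists within radius $c\sqrt L$. In Section~\ref{sec:large}, we construct counterexamples from radius $C\sqrt{L\log L}$ onward. In them the median string of the entire population is, up to a constant factor, as far from the center as a single observation, even when the fraction of edited letters tends to zero. For comparison by majority, the two bounds match up to a constant factor. Section~\ref{sec:laplace} treats the Laplace-like distribution. Subsections~\ref{a:align} to~\ref{a:struct} of the Appendix develop the combinatorial tools, and Subsection~\ref{a:proofs} contains the proofs of the results.

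\section{Unimodal and symmetric distributions on a set of strings}
\label{sec:def}

Let $A=\{0,1,\ldots,a-1\}$ with $a\ge2$, and let $A^*$ be the set of finite strings on $A$. We denote the length of $s$ by $|s|$ and the Levenshtein distance by $d$. Thus $d(s,t)$ is the least number of insertions, deletions, and substitutions that turn $s$ into $t$. We set
\[
U(\lambda,r)=\{s\in A^*:d(s,\lambda)\le r\},\qquad
\partial U(\lambda,r)=\{s\in A^*:d(s,\lambda)=r\}.
\]
Radii are integers and logarithms are natural. The symbols $c$ and $C$ denote positive constants that depend only on $a$ and may change between occurrences.

\begin{definition}
A distribution on $A^*$ is unimodal and symmetric about $\lambda$ if the probability of $s$ is a nonincreasing function of $d(s,\lambda)$. A median string of a random string $\sigma$ is a minimizer of $\E\,d(\sigma,m)$ over $m\in A^*$. A string $\lambda$ is a Condorcet string of $\sigma$ if $\Pr\{d(\sigma,m)<d(\sigma,\lambda)\}\le1/2$ for every $m\in A^*$.
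\end{definition}

The last notion is borrowed from the theory of voting (see, for example,~\cite{Buechel}). In terms of clustering, it says that no rival prototype is strictly nearer to a majority of the population.

\begin{definition}
We denote by $r_{\rm med}(L)$ the supremum of the radii $r$ with the following property: every $\lambda$ of length $L$ is a median string of every distribution on $U(\lambda,r)$ that is unimodal and symmetric about $\lambda$. We define $r_{\rm maj}(L)$ in the same way, with Condorcet strings in place of median strings.
\end{definition}

A unimodal and symmetric distribution on $U(\lambda,r)$ is a mixture of the uniform distributions on $U(\lambda,0),\ldots,U(\lambda,r)$. We therefore concentrate on uniform distributions on balls. By the triangle inequality, all median strings of a distribution on $U(\lambda,r)$ belong to the finite set $U(\lambda,2r)$.

\section{Median strings at small radii}
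\label{sec:small}

Our first result makes no assumption about the letters of the center or the length of its competitor.

\begin{theorem}
\label{thm:small}
There exist $c,C>0$ such that the following holds. Let $\lambda\in A^*$ have length $L$, let $1\le r\le c\sqrt L$, and let $\sigma$ be uniform on $U(\lambda,r)$. Then, for every $m\ne\lambda$,
\begin{align*}
&\text{\rm(a)}\quad \E\,d(\sigma,m)\ge \E\,d(\sigma,\lambda)+\frac1{64r},\\
&\text{\rm(b)}\quad \Pr\{d(\sigma,m)<d(\sigma,\lambda)\}\le \frac{Cr}{\sqrt L}.
\end{align*}
\end{theorem}

\begin{corollary}
\label{cor:small}
There exists $c>0$ such that, if a distribution is unimodal and symmetric about $\lambda$ and is supported within distance $c\sqrt{|\lambda|}$ of $\lambda$, then $\lambda$ is its unique median string and is a Condorcet string.
\end{corollary}

The proof separates two kinds of competitors. If some portion of $m$ does not occur at about the same place in $\lambda$, most strings in the ball need an extra edit there to reach $m$. We show by counting that $m$ cannot recover this cost elsewhere. Otherwise $m$ differs from $\lambda$ only in the lengths of long tandem repeats, and it may tie with $\lambda$ on almost the whole ball. In that case we change the lengths of the same repeats in the observed strings. This operation plays the role of a translation in a Euclidean space.

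\section{Median strings at large radii}
\label{sec:large}

We next show that the radius in Theorem~\ref{thm:small} cannot be increased by much. We write $0^L$ for the string of $L$ zeros.

\begin{theorem}
\label{thm:large}
There exist $c,C>0$ such that the following holds. Let $\lambda=0^L$, let $1\le r\le L/4$, and let $\sigma$ be uniform on $U(\lambda,r)$.

{\rm(a)} There exists $m\in A^*$ such that
\[
\Pr\{d(\sigma,m)<d(\sigma,\lambda)\}\ge1-C\exp(-cr^2/L).
\]

{\rm(b)} If $r\ge C\sqrt{L\log L}$, every median string $m$ of $\sigma$ satisfies
\[
\E\,d(\sigma,m)\le\E\,d(\sigma,\lambda)-cr^2/L,\qquad d(m,\lambda)\ge cr.
\]
\end{theorem}

The mechanism is as follows. A typical string in the ball has about $L$ zeros and $r$ other letters. Each of the latter can be read as inserted or as substituted, at the same cost. Lengthening the center by $r/2$ zeros is therefore usually free, and it allows an optimal alignment to slide over a range of order $r$. A letter $1$ placed in the lengthened center can be matched with any $1$ of the observation in this range. The range contains of order $r^2/L$ such letters. Hence, when $r^2$ is much larger than $L$, it pays to add letters that the center does not contain. Strings of the form $0^i10^j$ are also familiar as difficult instances of trace reconstruction~\cite{BKKM}.

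\begin{corollary}
\label{cor:radius}
There exist $c,C>0$ such that, for all sufficiently large $L$,
\[
c\sqrt L\le r_{\rm med}(L)\le C\sqrt{L\log L},\qquad
c\sqrt L\le r_{\rm maj}(L)\le C\sqrt L.
\]
\end{corollary}

The same bounds hold if the probabilities are required to decrease strictly on the support, as they do in Example~1 of~\cite{KHA}. To see this, mix the uniform distribution with a small multiple of a strictly decreasing distribution on the same ball. Then $\lambda$ is the unique mode. Since there are finitely many candidates, a sufficiently small perturbation creates no new median strings. It also preserves a strict majority.

\section{Median strings of the Laplace-like distribution}
\label{sec:laplace}

The Laplace-like distribution of~\cite{KHA}, with location $\lambda$ and dispersion $\rho>0$, has the probability function
\[
q(s;\lambda,\rho)=\frac1{(\rho+1)\,|\partial U(\lambda,d(s,\lambda))|}
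\left(\frac{\rho}{\rho+1}\right)^{d(s,\lambda)}.
\]
The distance to $\lambda$ is geometric with mean $\rho$.

\begin{proposition}
\label{prop:laplace}
There exist $c,C>0$ such that the following holds for the Laplace-like distribution under the Levenshtein distance, whenever $L=|\lambda|$ is sufficiently large.

{\rm(a)} If $\rho\le c\sqrt L/\log L$, then $\lambda$ is the unique median string.

{\rm(b)} If $\lambda=0^L$ and $\rho\ge C(L^2\log L)^{1/3}$, then $\lambda$ is not a median string.
\end{proposition}

These statements carry over to independent observations $s_1,\ldots,s_n$. A sample median lies within distance $(2/n)\sum_i d(s_i,\lambda)$ of $\lambda$, so the strong law of large numbers need only be applied to finitely many candidates. In case~(a), the sample median almost surely equals $\lambda$ for all large $n$. In case~(b), it almost surely differs from $\lambda$ for all large $n$. Thus the initial value of the procedure in~\cite[Subsection A3]{KHA} is already strongly consistent in the first case, and it is inconsistent in the second.

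\section{Concluding remarks}

In this study, we located the radius at which the mode and median strings of a unimodal and symmetric distribution can separate. Within radius $c\sqrt L$, the conventional definition of a median string needs no correction for any center. Slightly beyond that radius, it can fail by the largest order that the triangle inequality permits. Two gaps remain. We have not determined whether the factor $\sqrt{\log L}$ in Corollary~\ref{cor:radius} is necessary. In our construction it compensates for rare short observations, for which lengthening the center is expensive. For the Laplace-like family, Proposition~\ref{prop:laplace} only places the critical exponent between $1/2$ and $2/3$.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Alignments and periods}
\label{a:align}

We extend a string $s$ in both directions by putting $s_i=\diamond\notin A$ for $i\le0$ and $i>|s|$. A \emph{word} is a finite sequence on $A\cup\{\diamond\}$. We write $s(i,j]=s_{i+1}\cdots s_j$ and say that this factor occurs in $s$ at position $i$.

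An \emph{alignment} of $s$ with $x$ is a path from $(0,0)$ to $(|s|,|x|)$ with steps $(1,1)$, $(1,0)$, and $(0,1)$. A step ending at $(i,j)$ is a \emph{match} if it is diagonal and $s_i=x_j$. Otherwise it is an \emph{edit at site $i$}. The least number of edits is $d(s,x)$. The \emph{offset} at $(i,j)$ is $j-i$. It changes only at edits, and by at most one at each. Alignments of whole strings are prolonged by matches in both directions. We use three standard facts.

\begin{itemize}
\item[(F1)] The value $d(s(0,i],x(0,j])$ does not decrease when $i$ and $j$ both increase by one. There is an optimal alignment that is \emph{greedy}, meaning that it takes a match whenever the next two letters agree~\cite{LV,Ukkonen}.

\item[(F2)] If a word has period $p$, and a factor of it of length at least $p+p'-1$ has period $p'$, then the whole word has period $\gcd(p,p')$. This follows from the theorem of Fine and Wilf~\cite{FW}. We also recall that the distance between two overlapping occurrences of a word is a period of that word.

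\item[(F3)] A word within distance $j$ of a known word of length $n$ is specified by an ordered list of at most $j$ edits. Each edit is given by its position in the known word and its type, which includes the new letter if there is one. There are at most $C^j\binom{n+j}{j}$ such lists. If $k,\ell\ge1$, $0\le j\le k$, and $n\le10k\ell$, this number is at most $C^k\ell^j$, because $(k/j)^j\le\exp(k)$.
\end{itemize}

\subsection{Growth of balls}

We fix $\lambda$ of length $L$ and write $U_j=U(\lambda,j)$.

\begin{lemma}
\label{lem:growth}
If $j\ge1$ and $4j^2\le L$, then $|U_{j-1}|\le(2j/L)|U_j|$.
\end{lemma}

{\bf Proof.}
For a string $t$ and $0\le i\le|t|$, put
\[
D_t(i,n)=d(t(0,i],\lambda(0,n]),\qquad \mu_t(i)=\min_{0\le n\le L}D_t(i,n).
\]
The function $\mu_t$ is nondecreasing and takes values between $0$ and $d(t,\lambda)$. The equality $\mu_t(i+1)=\mu_t(i)$ is possible only if $t_{i+1}=\lambda_{n+1}$ for some minimizer $n$ at $i$.

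Let $t\in U_{j-1}$ and $0\le i<L-j$. Then $i<|t|$. Every minimizer $n$ at $i$ satisfies $|n-i|\le\mu_t(i)<j$, so $n<L$. Call $i$ \emph{regular} if $t_{i+1}=\lambda_{n+1}$ for every minimizer $n$. If this fails for a minimizer $n$, then
\[
D_t(i+1,n+1)=1+\min\{D_t(i,n),D_t(i,n+1),D_t(i+1,n)\}>D_t(i,n).
\]
By (F1), the pair $(\mu_t(i),n-i)$ then determines $i$. There are $\sum_{v=0}^{j-1}(2v+1)=j^2$ possible pairs. Hence at least $L-j-j^2\ge L/2$ indices are regular.

For regular $i$, replace $t_{i+1}$ by $t_{i+1}+1$ modulo $a$. The resulting $s\in U_j$ satisfies $\mu_s(i+1)>\mu_s(i)$. The pair $(s,i)$ determines $t$, and each $s\in U_j$ has at most $j$ such indices $i$. Thus $(L/2)|U_{j-1}|\le j|U_j|$.
\qed

From here to the end of the proof of Theorem~\ref{thm:small}, we fix $r\ge1$ and set
\[
\varepsilon=r/\sqrt L,\qquad \delta=2r/L.
\]
We assume that $\varepsilon$ is smaller than a suitable constant depending only on $a$. Lemma~\ref{lem:growth} gives
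\begin{equation}
|U_{j-k}|\le\delta^k|U_j|\qquad(0\le k\le j\le r).
\label{eq:growth}
\end{equation}
Let $\sigma$ be uniform on $U_r$. For each $s\in U_r$, fix an optimal alignment $P_s$ of $s$ with $\lambda$. Given a set $X$ of sites, consider the strings $s$ for which $P_s$ has an edit in $X$. Undoing one such edit maps them to $U_{r-1}$. This map is at most $2a|X|$-to-one, since there are $2a$ possible operations at a site. Therefore
\begin{equation}
\Pr\{P_\sigma\text{ has an edit in }X\}\le2a|X|\delta.
\label{eq:sites}
\end{equation}

\subsection{Clusters of edits}

We now fix $m$ with $1\le d(m,\lambda)\le2r$ and put
\[
f(s)=d(s,m)-d(s,\lambda).
\]
For each $s\in U_r$, fix an optimal alignment $Q_s$ of $s$ with $m$. The number of edits and the absolute offsets are at most $r$ for $P_s$ and at most $3r$ for $Q_s$. Choose an even integer $\ell\in[\sqrt L,2\sqrt L]$. Then $\ell\ge1000r$ and $\ell\delta\le4\varepsilon$.

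A \emph{block} is an interval $(b\ell,(b+1)\ell]$ with $b\in\mathbb Z$. Its \emph{enlargement} is obtained by adding $\ell/2$ sites on each side. The block is \emph{foreign} if there is no $h$ with $|h|\le4r$ such that $m_n=\lambda_{n+h}$ throughout its enlargement. This notion does not depend on $s$.

A block is \emph{active} for $s$ if it or an adjacent block contains an edit of $P_s$ or $Q_s$. Every foreign block is active for every $s$, since otherwise composing the two alignments would supply a shift $h$. A \emph{cluster} of $s$ is a maximal union $W=(i,i']$ of consecutive active blocks. Let $k_W$ and $k'_W$ be the numbers of edits of $P_s$ and $Q_s$ in $W$. The cluster has at most $3(k_W+k'_W)$ blocks, and
\begin{equation}
f(s)=\sum_W(k'_W-k_W).
\label{eq:sum}
\end{equation}

With a cluster we associate the word $w=s(i,i']$, the factor $u$ of $\lambda$ aligned with $w$ by $P_s$, and the factor $v$ of $m$ aligned with $w$ by $Q_s$. The first and last blocks of $W$ contain no edits. Hence $u$, $v$, and $w$ have the same first $\ell$ letters and the same last $\ell$ letters.

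By (F3), $k$ edits of $u$ can be made in roughly $\ell^k$ ways. The next lemma saves a factor $\ell$ when $Q_s$ needs fewer edits than $P_s$. Its starting point, that many nearby occurrences force periodicity, is familiar from approximate pattern matching (see, for example,~\cite{CKW}).

\begin{lemma}
\label{lem:count}
Fix $k\ge1$, a word $u$, and an interval $W=(i,i']$ containing no foreign block. Consider all $s\in U_r$ for which $W$ is a cluster with $k'_W<k_W=k$ and with $u$ as its factor of $\lambda$. These strings give at most $C^k\ell^{k-1}$ distinct words $w=s(i,i']$.
\end{lemma}

{\bf Proof.}
We may assume $k\le r$ and $|W|\le6k\ell$. Polynomial factors in $k$ will be absorbed into $C^k$. Write $v=m(y,y']$, and let $Y\subset[i-3r,i+3r]$ be the set of the values of $y$ that occur. There are at most $2k$ possible lengths of $v$, and $d(v,w)\le k-1$. By (F3), each $y\in Y$ accounts for at most $C^k\ell^{k-1}$ words. We may therefore assume $|Y|\ge2$.

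The word $u(0,\ell]$ occurs in $m$ at every $y\in Y$. Its least period $p$ is thus at most $6r$. By (F2), all differences between elements of $Y$ are multiples of $p$, so $|Y|\le12r/p$. We say that a word $x$ has a \emph{break} at $n$ if $p<n\le|x|$ and $x_n\ne x_{n-p}$.

{\bf (Step 1)} Suppose that $u$ has no break. We claim that $v$ has none. Let $n-p,n\in(y,y']$. If both sites are among the first $\ell$ or both are among the last $\ell$ sites of this interval, then $m_n=m_{n-p}$, because $v$ agrees with $u$ there. Otherwise $i+\ell-3r<n\le i'-\ell+9r$. The block containing $n$ is not foreign, so $m_n=\lambda_{n+h}$ and $m_{n-p}=\lambda_{n-p+h}$ for some $|h|\le4r$. Both of these sites of $\lambda$ lie in $(i+r,i'-r]$, which is covered by the occurrence of $u$. The claim follows. Now $v$ is determined by $u$ and $|v|$, and (F3) gives the bound.

In the remaining steps, $u$ has a first break $\tau$. Note that $\tau>\ell$. Put $\alpha=p+k\le7r$.

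{\bf (Step 2)} We count the words $w$ with no break in $[\tau-\alpha,\tau+\alpha]$. Take a greedy optimal alignment of $w$ with $u$. Let $(i_0,j_0)$ be its first point with first coordinate $i_0=\tau-\alpha-1$. We have $p\le i_0\le|w|$ and $j_0\le\tau-p-1$. After this point, the alignment must make an edit before or on reaching second coordinate $\tau$. Otherwise it would carry the break of $u$ to a break of $w$ within distance $k$ of $\tau$.

The position of the first such edit need not be recorded. Indeed, the earlier edits determine $j_0$ and $w(0,i_0]$. The absence of breaks then determines $w$ up to site $\min\{|w|,\tau+\alpha\}$, and $|w|=|W|$ is known. By greediness, the edit occurs at the first subsequent point at which the next letters disagree or $w$ ends. Hence $w$ is determined by the index and type of this edit together with a list of at most $k-1$ other edits. There are at most $C^k\ell^{k-1}$ possibilities.

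{\bf (Step 3)} We count the words $w$ that have a break at some $n\in[\tau-\alpha,\tau+\alpha]$ and arise with a word $v$ having no break in $[\tau-2\alpha,\tau+2\alpha]$. The alignment of $w$ with $v$ given by $Q_s$ must have an edit at one of the sites $n-p,\ldots,n$. In particular $k\ge2$, and this edit has at most $C\alpha$ possible positions in $v$. We choose $y$, the length of $v$, this edit, and at most $k-2$ others. The number of possibilities is at most
\[
\frac{12r}{p}\,(p+k)\,C^k\ell^{k-2}\le C^k\ell^{k-1}.
\]

{\bf (Step 4)} In the remaining case, $v$ has a break at some $n$ with $|n-\tau|\le2\alpha$. It suffices to show that this happens for at most $Ck^2$ values of $y$. Let $y^*=\max Y$, and let $v^*$ be one of the words $v$ belonging to $y^*$. Fix an alignment of $v^*$ with $u$ that has at most $2k$ edits.

Put $n^*=n-(y^*-y)$, so that $p<n^*\le\tau+2\alpha$. Suppose that $n^*<\tau-2k$. Then $n^*\le|v^*|$, and $v^*$ has a break at $n^*$. Since $u$ has no break before $\tau$, the fixed alignment has an edit at one of the sites $n^*-p,\ldots,n^*$. Thus, in every case, $n^*$ is within $2\alpha$ of $\tau$ or of one of at most $2k$ fixed sites. It follows that $y^*-y=n-n^*$ lies in one of $2k+1$ fixed intervals of length $8\alpha$. As it is a multiple of $p$, it takes at most $(2k+1)(8\alpha/p+1)\le Ck^2$ values.
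\qed

Call a cluster \emph{noisy} if $k'_W<2k_W$, and \emph{quiet} otherwise. A noisy cluster has at most $9k_W$ blocks. A quiet cluster has at most $9(k'_W-k_W)$ blocks. Let $G(s)$ be the sum of $\max\{k_W-k'_W,0\}$ over the clusters of $s$ that contain no foreign block.

\begin{lemma}
\label{lem:clusters}
{\rm(a)} Fix a block. Let $X(s)=k_W$ if the block lies in a noisy cluster $W$ of $s$, and let $X(s)=0$ otherwise. Then $\E X(\sigma)\le C\varepsilon$.

{\rm(b)} For $0\le j\le r$, we have $\sum_{s\in U_j}G(s)\le C\varepsilon|U_j|$.
\end{lemma}

{\bf Proof.}
Let $W=(i,i']$ be a cluster of $s\in U_j$ with $k_W=k\ge1$. Undoing these $k$ edits replaces $w$ by $u$ and gives a string $t\in U_{j-k}$ with $u=t(i,i+|u|]$. Thus $W$, $t$, and $|u|$ determine $u$, and together with $w$ they determine $s$. Given $W$ and $k$, there are at most $\delta^k|U_j|$ choices of $t$, by~(\ref{eq:growth}), and at most $2k+1$ choices of $|u|$.

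For (a), there are at most $(9k)^2$ choices of $W$, and at most $C^k\ell^k$ choices of $w$ by (F3). Hence $\E X(\sigma)\le\sum_{k\ge1}(C\ell\delta)^k\le C\varepsilon$.

For (b), a contributing cluster has at most $6k$ blocks and meets $[0,L+r]$. There are at most $Ck^2L/\ell$ such intervals. Lemma~\ref{lem:count} gives
\[
\frac1{|U_j|}\sum_{s\in U_j}G(s)
\le\frac L\ell\sum_{k\ge1}C^k\ell^{k-1}\delta^k
=\frac{L}{\ell^2}\sum_{k\ge1}(C\ell\delta)^k\le C\varepsilon.
\]
\qed

\subsection{Competitors without foreign blocks}
\label{a:struct}

An integer $x$ is an \emph{anchor} if the word $m(x,x+40r]$, its \emph{anchor word}, has no period less than or equal to $20r$. Distinct occurrences of an anchor word in any string are more than $20r$ apart.

Suppose that no block is foreign. Every interval of length at most $\ell$ lies in the enlargement of a block. Hence
\begin{equation}
\begin{array}{c}
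\text{every factor of $m$ of length at most $\ell$ occurs in $\lambda$}\\
\text{with its position shifted by at most $4r$.}
\end{array}
\label{eq:local}
\end{equation}
In particular, for each anchor $x$ there is a unique $h(x)\in[-4r,4r]$ such that the anchor word occurs in $\lambda$ at $x+h(x)$.

\begin{lemma}
\label{lem:struct}
If no block is foreign, there exist $J\ge1$, anchors $x_1<x'_1\le x_2<\cdots\le x_J<x'_J$, and integers $g_1,\ldots,g_J$ with $1\le|g_j|\le8r$, such that the following holds. Here $c_j=\lfloor(x_j+x'_j)/2\rfloor$ and $I_j=(c_j-20r,c_j+20r]$.

{\rm(i)} We have $x'_j-x_j>900r$, $h(x_j)=g_1+\cdots+g_{j-1}$, and $h(x'_j)=h(x_j)+g_j$.

{\rm(ii)} Both $m$ and $\lambda$ have period $|g_j|$ on $I_j$.

{\rm(iii)} For each $j$, choose any factor of $m$ of length $|g_j|$ inside $I_j$. Duplicate it if $g_j>0$ and delete it if $g_j<0$. The resulting string is $\lambda$.
\end{lemma}

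{\bf Proof.}
The first anchor is $1-40r$. Its word is $\diamond^{40r-1}m_1$, so its shift is $0$. Likewise, the last anchor is $|m|-1$, and its shift is $L-|m|$. Let $x<x'$ be consecutive anchors. If $x'-x\le\ell-40r$, then~(\ref{eq:local}) shows that $h(x)=h(x')$ and that all of $m(x,x'+40r]$ occurs in $\lambda$ with this shift.

Suppose instead that $x'-x>\ell-40r$. For $x<y<x'$, the word $m(y,y+40r]$ has least period at most $20r$. Successive words overlap in $40r-1$ letters, so by (F2) they all have the same least period $p$. Put
\[
F=m(x+1,x'+40r-1],\qquad F'=\lambda(x+h(x)+1,\,x'+h(x')+40r-1].
\]
Then $F$ has period $p$. The words $F$ and $F'$ have the same first $40r-1$ letters and the same last $40r-1$ letters.

The word $F'$ also has period $p$. We need only check sites $n-p,n$ of $\lambda$ in $F'$ that are not both in the common prefix or both in the common suffix. Such sites satisfy $n-p>x+16r$ and $n\le x'+24r$. The factor $m(n-p-1-4r,n+4r]$ then lies in $F$, and its occurrence given by~(\ref{eq:local}) covers both sites. Thus $\lambda_n=\lambda_{n-p}$.

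Consequently, one of $F$ and $F'$ is a prefix of the other. Put $g=h(x')-h(x)=|F'|-|F|$. If $g=0$, then $F=F'$. If $g\ne0$, then $|g|\le8r$ is a period of the common suffix, and hence of $F$ and $F'$ by (F2). In that case $F'$ results from $F$ by duplicating or deleting, according to the sign of $g$, any factor of length $|g|$.

Let $(x_j,x'_j)$ be the pairs of consecutive anchors with $g\ne0$, and let $g_j$ be the corresponding values. Passing from the first anchor to the last gives (i) to (iii). Since $m\ne\lambda$, we have $J\ge1$.
\qed

\subsection{Proofs of the results}
\label{a:proofs}

{\bf Proof of Theorem~\ref{thm:small}.}
If $d(m,\lambda)>2r$, then $d(s,m)>r\ge d(s,\lambda)$ for all $s\in U_r$, and both assertions hold. We therefore work in the setting of the preceding subsections.

{\bf (Step 1)} Let $K$ be the number of foreign blocks. Let $H(s)$ be the sum of $k'_W-k_W$ over the quiet clusters of $s$. Each quiet cluster contributes at least one to this sum. Let $N(s)$ be the sum of $k_W$ over the noisy clusters that contain a foreign block. Equation~(\ref{eq:sum}) gives $f\ge H-N-G$. Every foreign block lies in a cluster, so $K\le9H+9N$. Therefore
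\[
f\ge K/9-2N-G.
\]
By Lemma~\ref{lem:clusters}, $\E N\le C\varepsilon K$ and $\E G\le C\varepsilon$. If $K\ge1$, it follows that $\E f\ge1/20$, and Markov's inequality gives $\Pr\{f<0\}\le C\varepsilon$. If $K=0$, then
\begin{equation}
f\ge H-G\ge-G,
\label{eq:HG}
\end{equation}
and again $\Pr\{f<0\}\le C\varepsilon$. This proves (b). It remains to prove (a) for $K=0$.

{\bf (Step 2)} We apply Lemma~\ref{lem:struct} and put $V=\sum_j|g_j|\ge1$. Let $X_j$ be the set of sites within $50r$ of $x_j$ or $x'_j$. We say that $s\in U_r$ is \emph{clean at $j$} if $P_s$ has no edit in $X_j$. By~(\ref{eq:sites}), this fails with probability at most $C\varepsilon^2$.

Suppose that $s$ is clean at $j$, and let $x\in\{x_j,x'_j\}$. The anchor word of $x$ occurs in $s$ at
\[
z_x(s)=x+h(x)-o_x(s),
\]
where $o_x(s)$ is the offset of $P_s$ at site $x$. In particular $|z_x(s)-x|\le5r$. Put
\[
\Delta_j(s)=z_{x'_j}(s)-z_{x_j}(s)-(x'_j-x_j).
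\]
Then $g_j-\Delta_j(s)$ is the change in the offset of $P_s$ over $(x_j,x'_j]$. These intervals are disjoint, so
\begin{equation}
\sum_{j:\ s\text{ is clean at }j}|\Delta_j(s)-g_j|\le r.
\label{eq:variation}
\end{equation}

{\bf (Step 3)} Suppose that $V>8r$. Call $j$ \emph{good} for $s$ if no noisy cluster of $s$ meets $X_j$. By Lemma~\ref{lem:clusters}(a), each $j$ is good with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}
\sum_{j\text{ good}}|g_j|\ge V/2>4r.
\label{eq:good}
\end{equation}
We claim that~(\ref{eq:good}) implies $H(s)\ge1$. If $H(s)=0$, all clusters are noisy. For good $j$, neither $P_s$ nor $Q_s$ then has an edit in $X_j$. For $x\in\{x_j,x'_j\}$, the alignment $Q_s$ gives an occurrence of the anchor word in $s$ within $3r$ of $x$. This must be the occurrence at $z_x(s)$. Hence $-\Delta_j(s)$ is the change in the offset of $Q_s$ over $(x_j,x'_j]$, and $\sum_{j\text{ good}}|\Delta_j(s)|\le3r$. Together with~(\ref{eq:variation}), this contradicts~(\ref{eq:good}). The claim and~(\ref{eq:HG}) give $\E f\ge1/2-C\varepsilon\ge1/4$.

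{\bf (Step 4)} From now on, $V\le8r$. Let $S$ be the set of $s\in U_r$ such that, for every $j$, $P_s$ has no edit within distance $|g_j|$ of $c_j$. At most $3V$ sites are involved. By~(\ref{eq:sites}),
\begin{equation}
|U_r\setminus S|\le6aV\delta|U_r|.
\label{eq:S}
\end{equation}
We define $T:S\to A^*$ by making the following changes simultaneously for all $j$. Let $(c_j,n_j)$ be the first point of $Q_s$ with first coordinate $c_j$.
\begin{itemize}
\item If $g_j>0$, insert $m(n_j,n_j+g_j]$ after site $c_j$ of $s$.
\item If $g_j<0$, delete $s(c_j,c_j+|g_j|]$.
\end{itemize}
By Lemma~\ref{lem:struct}(ii) and the definition of $S$, each deleted word is a copy of the $|g_j|$ letters before it. The positions and lengths of all changes are fixed. Hence $T$ is injective. We also have
\begin{equation}
d(Ts,\lambda)\le d(s,m).
\label{eq:transfer}
\end{equation}
To prove this, we modify $m$ and $Q_s$ along with $s$. If $g_j>0$, we insert the same word after site $n_j$ of $m$, which adds only matches. If $g_j<0$, we take a point $(c_j+|g_j|,n'_j)$ of $Q_s$ and delete $m(n_j,n'_j]$. The portion removed from $Q_s$ has at least $\bigl|n'_j-n_j-|g_j|\bigr|$ edits. That number of edits suffices to replace the deletion of $m(n_j,n'_j]$ by the deletion of $m(n_j,n_j+|g_j|]$. By Lemma~\ref{lem:struct}(iii), these changes turn $m$ into $\lambda$, which proves~(\ref{eq:transfer}).

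The function $d(t,\lambda)-r$ is nonpositive on $U_r$ and at least one outside it. By~(\ref{eq:transfer}) and injectivity,
\begin{equation}
\sum_{s\in S}(d(s,m)-r)\ge|T(S)\setminus U_r|+\sum_{t\in U_r}(d(t,\lambda)-r).
\label{eq:rearr}
\end{equation}
For $s\in U_r\setminus S$, undo one of the edits that exclude $s$ from $S$. This gives $t\in U_{r-1}$, and each $t$ arises at most $6aV$ times. By~(\ref{eq:HG}),
\[
r-d(s,m)\le r+1-d(t,m)\le2+(r-1-d(t,\lambda))+G(t).
\]
The right-hand side is nonnegative. Its average over $U_{r-1}$ is at most $4$, by~(\ref{eq:growth}) and Lemma~\ref{lem:clusters}(b). Combining this with~(\ref{eq:rearr}), we obtain
\begin{equation}
\E f\ge\frac{|T(S)\setminus U_r|}{|U_r|}-24aV\delta.
\label{eq:margin}
\end{equation}

{\bf (Step 5)} Let $\theta$ be the fraction of the strings $s\in U_r$ for which $Ts$ is undefined or lies outside $U_r$. Put $\nu=\lceil8r/V\rceil$, so that $8r\le\nu V\le16r$. We show that $\theta>1/(2\nu)$.

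Suppose otherwise. Let $O$ be the set of $s\in U_r$ for which $Ts,\ldots,T^\nu s$ are all defined and lie in $U_r$. Injectivity gives $|O|\ge(1-\nu\theta)|U_r|\ge|U_r|/2$. Since $T^\nu$ is also injective, for each $j$ the fraction of $s\in O$ such that $s$ or $T^\nu s$ is not clean at $j$ is at most $C\varepsilon^2\le1/2$. Hence there exists $s\in O$ such that the set $\mathcal J$ of indices at which both strings are clean satisfies $\sum_{j\in\mathcal J}|g_j|\ge V/2$.

Let $j\in\mathcal J$ and $x\in\{x_j,x'_j\}$. An occurrence of the anchor word within $21r$ of $x$ is disjoint from $I_1,\ldots,I_J$. By Lemma~\ref{lem:struct}(i), $T$ moves it by $h(x)$. As $\nu|h(x)|\le\nu V\le16r$, this applies at each of the $\nu$ steps. Thus the anchor word occurs in $T^\nu s$ at $z_x(s)+\nu h(x)$. It also occurs at $z_x(T^\nu s)$. The two positions differ by at most $18r$, so they coincide. Therefore
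\[
\Delta_j(T^\nu s)=\Delta_j(s)+\nu g_j\qquad(j\in\mathcal J).
\]
Applying~(\ref{eq:variation}) to both strings gives $4r\le\nu V/2\le\nu\sum_{j\in\mathcal J}|g_j|\le2r$, a contradiction.

We conclude that $\theta\ge V/(32r)$. By~(\ref{eq:S}) and~(\ref{eq:margin}),
\[
\E f\ge\theta-30aV\delta\ge\frac Vr\left(\frac1{32}-60a\varepsilon^2\right)\ge\frac1{64r}.
\]
\qed

{\bf Proof of Corollary~\ref{cor:small}.}
Write the distribution as a mixture of uniform distributions on balls. The ball of radius zero is trivial. Apply Theorem~\ref{thm:small} to the others, with $c$ so small that the bound in (b) is at most $1/2$.
\qed

{\bf Proof of Theorem~\ref{thm:large}.}
Put $b=a-1$ and $\beta=r/L$. If $s$ has length $n$ and has $k$ nonzero letters, then
\begin{equation}
d(s,0^g)=\max\{n,g\}-\min\{n-k,g\}=\max\{k,\ n-g,\ g-n+k\}.
\label{eq:constant}
\end{equation}

{\bf (Step 1)} For $\sigma$, write $k=r-\xi$ and $n=L+r-\eta$. By~(\ref{eq:constant}), the ball is described by $0\le\xi\le r$ and $0\le\eta\le r+\xi$. Put $\pi_\eta=\binom{L+r-\eta}{r}b^r$ for $0\le\eta\le2r$. Since $n\ge3r$, the number $\binom nkb^k$ of strings with given $(\xi,\eta)$ is at most $2^{-\xi}\pi_\eta$. Moreover,
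\[
\pi_{\eta+1}\le\exp(-\beta/2)\,\pi_\eta,\qquad
|U(\lambda,r)|\ge\sum_{\eta=0}^r\pi_\eta\ge\frac12\sum_{\eta=0}^{2r}\pi_\eta.
\]
It follows that, for $t\ge0$,
\begin{equation}
\Pr\{\xi\ge t\}\le4\cdot2^{-t},\qquad \Pr\{\eta\ge t\}\le4\exp(-\beta t/2).
\label{eq:tails}
\end{equation}
The event $\mathcal T=\{\xi+\eta\le r/8\}$ therefore fails with probability at most $8\exp(-r^2/(32L))$. Given $(n,k)$, the sites of the nonzero letters form a uniform $k$-subset, and their values are independent and uniform.

{\bf (Step 2)} Let $N\ge2$ be an integer such that $\omega=\lfloor r/(8N)\rfloor\ge3$. Define
\[
g=\lfloor L/N\rfloor+4\omega,\qquad m_N=(0^g1)^{N-1}0^g.
\]
This string has at least $L$ zeros and length at most $L+r$, so $d(m_N,\lambda)\le r$. Condition on values of $(n,k)$ for which $\mathcal T$ holds. Put $n_i=\lfloor in/N\rfloor$, so that $n_i-n_{i-1}\ge g+3\omega$.

For $1\le i<N$, select a site in the window $(n_i,n_i+\omega]$, taking one at which $\sigma$ has the letter $1$ if possible. Let $F$ be the number of windows that contain no $1$. Align the selected sites with the $N-1$ ones of $m_N$. They cut $\sigma$ into $N$ pieces, each of length at least $g$. The $i$-th piece has at most $Z_i+\omega$ zeros, where $Z_i$ is the number of zeros in $\sigma(n_{i-1},n_i]$. Applying~(\ref{eq:constant}) to each piece and using $k\le d(\sigma,\lambda)$, we obtain
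\begin{equation}
d(\sigma,m_N)-d(\sigma,\lambda)\le-(N-1)+2F+X,\qquad
X=\sum_{i=1}^N\max\{Z_i+\omega-g,0\}.
\label{eq:construction}
\end{equation}

When a window is revealed letter by letter, each letter equals $1$ with conditional probability at least $(k-\omega)/(bn)\ge\beta/(4b)$. Hence
\begin{equation}
\E[F\mid n,k]\le N\exp(-\beta\omega/(4b)).
\label{eq:F}
\end{equation}
Since $n-k\le L+r/8$, the mean of $Z_i$ is at most $(n-k)/N+1\le g-2\omega$. The number of nonzero letters in $\sigma(n_{i-1},n_i]$ is hypergeometric with mean $\mu\le k/N+1\le11\omega$. The $i$-th term of $X$ is at most $11\omega$, and it vanishes unless this number falls below $\mu-\omega$. The Chernoff bound $\exp(-\omega^2/(2\mu))$ for that event also holds for sampling without replacement~\cite{Hoeffding}. Therefore
\begin{equation}
\E[X\mid n,k]\le11N\omega\exp(-\omega/22).
\label{eq:X}
\end{equation}

For (a), we may assume $r\ge48$ by enlarging $C$. Take $N=2$. By~(\ref{eq:construction}), $m_2$ is strictly nearer to $\sigma$ than $\lambda$ is, provided that $\mathcal T$ holds and $F=X=0$. Step~1, (\ref{eq:F}), and~(\ref{eq:X}) now give (a).

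For (b), take $N=\lfloor\kappa r^2/L\rfloor$ with a small constant $\kappa>0$. Then $\omega\ge1/(16\kappa\beta)$. By~(\ref{eq:F}) and~(\ref{eq:X}), we can fix $\kappa$ so that $\E[2F+X\mid n,k]\le N/4$ on $\mathcal T$. If $r\ge C\sqrt{L\log L}$ with $C$ large, then $N\ge8$ and $r\Pr(\mathcal T^c)\le1/2$. Consequently,
\[
\E[d(\sigma,m_N)-d(\sigma,\lambda)]\le-\frac12\left(\frac{3N}4-1\right)+\frac12\le-\frac N4.
\]
This proves the first inequality in (b) for every median string.

{\bf (Step 3)} We prove that every string $m$, with $D=d(m,\lambda)$, satisfies
\begin{equation}
\E[d(\sigma,\lambda)-d(\sigma,m)]\le C(1+\beta D).
\label{eq:gain}
\end{equation}
Condition on $(n,k)$. Suppose that $d(\sigma,m)<d(\sigma,\lambda)$, and take an optimal alignment of $\sigma$ with $m$. It has fewer than $r$ edits, of which at least $n-|m|\ge r-\eta-D$ use no letter of $m$. Thus at most $\eta+D$ zeros of $m$ are not matched. The string $m$ has at least $L-D$ zeros, while $\sigma$ has $L+\xi-\eta$. Hence at most $\xi+2D$ zeros of $\sigma$ are not matched. In total, at most $Y=\xi+\eta+3D$ zeros are not matched.

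Let $M\le D$ be the number of nonzero letters of $m$. Let $j$ be the number of diagonal steps that pair two nonzero letters. Every other nonzero letter of either string has an edit of its own, so $d(\sigma,m)\ge k+M-2j$. It follows that $d(\sigma,\lambda)-d(\sigma,m)$ is at most $\xi$ if $j\le M/2$, and at most $\xi+j$ in any case.

We bound the probability of a given value $j$ with $M/2<j\le M$. Define the \emph{rank} of a nonzero letter as the number of zeros before it. The $j$ paired letters of $m$ can be chosen in at most $2^M\le4^j$ ways. Let $y_1,\ldots,y_j$ be the differences of the ranks within the successive pairs, and put $y_0=0$. Then $\sum_i|y_i-y_{i-1}|\le Y$, which leaves at most $2^j\binom{Y+j}{j}$ sequences. The probability that $\sigma$ has $j$ distinct nonzero letters with prescribed ranks is zero if $j>k$, and otherwise is at most
\[
\binom{n-j}{k-j}\Big/\binom nk\le(k/n)^j\le(2\beta)^j.
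\]
As $j\le Y$, the value $j$ has probability at most
\[
\binom{Y+j}{j}(16\beta)^j\le(96\beta Y/j)^j.
\]
This is at most $2^{-j}$ when $j\ge192\beta Y$. The conditional expectation of $d(\sigma,\lambda)-d(\sigma,m)$ is therefore at most $\xi+192\beta Y+2$. By~(\ref{eq:tails}), $\E\xi\le C$ and $\beta\,\E\eta\le C$, which proves~(\ref{eq:gain}).

For a median string, Step~2 and~(\ref{eq:gain}) give $cr^2/L\le C(1+rD/L)$. Since $r^2/L$ exceeds a sufficiently large constant, we obtain $D\ge cr$.
\qed

{\bf Proof of Corollary~\ref{cor:radius}.}
The lower bounds follow from Corollary~\ref{cor:small}. For the upper bounds, apply Theorem~\ref{thm:large}(b) with $r=\lceil C\sqrt{L\log L}\rceil$ and Theorem~\ref{thm:large}(a) with $r=\lceil C\sqrt L\rceil$, for a large constant $C$.
\qed

{\bf Proof of Proposition~\ref{prop:laplace}.}
Let $\sigma$ have the Laplace-like distribution.

{\bf (Step 1)} We prove (a). Let $r_0=\lfloor c_0\sqrt L\rfloor$, where $c_0\le1/2$ is a constant for which Theorem~\ref{thm:small} holds. By Lemma~\ref{lem:growth}, $|\partial U(\lambda,j)|\ge2|\partial U(\lambda,j-1)|$ for $1\le j\le r_0$. Hence the restriction of $q$ to $U(\lambda,r_0)$ is a nonnegative combination of uniform distributions on balls, in which $\{\lambda\}$ has weight at least $1/(2\rho+2)$. The mass outside $U(\lambda,r_0)$ is at most $\exp(-r_0/(\rho+1))$. For $m\ne\lambda$, Theorem~\ref{thm:small}(a) and the triangle inequality give
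\[
\E[d(\sigma,m)-d(\sigma,\lambda)]\ge d(m,\lambda)\left\{\frac1{2\rho+2}-\exp\left(-\frac{r_0}{\rho+1}\right)\right\}.
\]
If $\rho\le c\sqrt L/\log L$ with $c$ small and $L$ large, the exponential is at most $1/L$ and the right-hand side is positive.

{\bf (Step 2)} We prove (b) by comparing $\lambda=0^L$ with $m=0^{L+1}$. We again use $n$, $k$, and $b=a-1$. By~(\ref{eq:constant}), $f(s)=d(s,m)-d(s,\lambda)$ equals $1$ if $n\le L$, equals $-1$ if $n-k\ge L+1$, and is zero otherwise.

On the sphere of radius $j$, no string has $f=1$ if $j>L$. For $1\le j\le L$, the number of such strings is
\[
\sum_{k=0}^j\binom{L-j+k}{k}b^k\le\binom{L+1}{j}b^j.
\]
The sphere contains all strings with $k=j$ and $L<n\le L+j$, so its size is at least $j\binom{L+1}{j}b^j$. Summing over the radii gives
\[
\Pr\{f(\sigma)=1\}\le\frac{2+\log L}{\rho+1}.
\]

For $1\le j\le L/4$, Step~1 of the proof of Theorem~\ref{thm:large} bounds the size of the sphere by $2\binom{L+j+1}{j+1}b^j$. The $\binom{L+j}{j-1}b^{j-1}$ strings with $n=L+j$ and $k=j-1$ lie on this sphere and have $f=-1$. Their proportion is at least
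\[
\frac{j(j+1)}{2b(L+1)(L+j+1)}\ge\frac{j^2}{8bL^2}.
\]
Each radius $j\le\rho$ has probability at least $1/(3\rho+3)$. Hence
\[
\Pr\{f(\sigma)=-1\}\ge\frac{c\min\{\rho,L/4\}^3}{(\rho+1)L^2}.
\]
If $\rho\ge C(L^2\log L)^{1/3}$ with $C$ and $L$ large, this exceeds $\Pr\{f(\sigma)=1\}$. Thus $\E f(\sigma)<0$.
\qed

\end{document}
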